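# Safety Hacking in Feedback-Steered Inference-time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A search that filters candidates with a learned safety model and ranks them with a learned reward may return an unsafe output that passed the filter. Wachi, Tanabe and Akimoto bounded the probability of this *safety hacking* for i.i.d. candidates, gave a tail condition under which it tends to one, and left feedback-driven search open. We extend their theorems to searches that tilt each proposal toward high proxy scores, with a tilt that may depend on the entire history. Our finite-$N$ bounds are exact for i.i.d. sampling and are attained within a factor of $10$ on every instance. We give necessary and sufficient conditions for asymptotically certain hacking. Tail separation is the right condition when the tilts are bounded, but an arbitrarily small per-round $\chi^2$ budget can reverse its conclusion. For tilts bounded by $\Gamma$ we determine the effect of feedback exactly. If the i.i.d. hacking probability tends to $\theta$, then the smallest and largest hacking probabilities under feedback tend to $(\Gamma^\theta-1)/(\Gamma-1)$ and $(1-\Gamma^{-\theta})/(1-\Gamma^{-1})$.

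## 1 Introduction

Constrained Best-of-$N$ (CBo$N$) samples $N$ outputs, discards those flagged by a safety proxy, and keeps the remaining output with the highest learned reward. Wachi et al. [16] showed that its risk depends on the reward tails of the safe and unsafe outputs that pass the filter. Their Theorem 4.1 bounds the safety-hacking probability by comparing the two tails at one threshold. Their Theorem 4.2 shows that this probability tends to one when the tails separate.

Both theorems need i.i.d. candidates. A search may instead raise a rejection threshold, enlarge a batch, or strengthen reward guidance after inspecting earlier outputs. The limitations section of [16] suggests that repeated steering toward high proxy scores may amplify filter errors beyond i.i.d. sampling, and leaves the size of this effect open.

We determine it for proposals that reweight the reference policy by a nondecreasing function of the proxy score. Such a proposal treats safe and unsafe outputs of equal score alike. Feedback still matters, because the search can push hard while its best candidate is safe and ease off once it is unsafe. The search then has a chance to fail at each *record*, meaning each candidate that beats all earlier ones.

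Our contributions are:

1. We prove two-sided finite-$N$ bounds for every steered search (Theorem 4.1). They are optimal up to a universal constant for every instance, budget and steering profile (Theorem 4.2).
2. We find the exact asymptotics of the extreme hacking probabilities under tail separation and an $L^\alpha$ budget, including $\chi^2$ (Theorem 4.3). We replace the sufficient condition of [16] with necessary and sufficient ones (Corollary 4.4).
3. For bounded tilts we prove the best possible $N$-independent bound (Theorem 5.1). We obtain the exact limiting range of hacking probabilities on every instance for which CBo$N$ has a limit (Theorem 5.2).

## 2 Related Work

**Best-of-$N$ with imperfect scores.** The setting and the question come from [16]. Dorner et al. [1] express i.i.d. Best-of-$N$ accuracy exactly through the ROC curve and identify its limit from the slope at the origin. Yano et al. [17] classify scaling regimes by extreme value theory. The shape of the scaling curve is studied in [4, 7, 10], and Misra et al. [10] also list test-time feedback as an open direction. These analyses concern i.i.d. candidates. We take their exact i.i.d. formula, equation (2) below, as a known baseline.

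**Divergence constraints.** Quantilizers [15] and $\chi^2$-regularized selection [5, 16] control how far the final policy moves from the reference. Kwa et al. [8] show that a KL constraint can fail under heavy-tailed reward error, and Zhang et al. [18] study Rényi constraints as a remedy. Our budgets apply to each proposal of a sequential search, whose best candidate is then returned. Reward hacking through feedback loops has been observed empirically [11].

**Maxima and records.** Resnick [13] studies which of several populations supplies the running maximum. For i.i.d. continuous observations, record values form a Poisson process [14, Chapter 4], and Lemma A.1 is a controlled version of that fact. Running maxima under adaptively chosen densities also arise in smoothed online learning [9]. We use Khinchine's representation of monotone densities [6] and the Stein identity for the beta law [3], and derive both where needed. The supermartingale check of a candidate value function is a standard method of dynamic programming [12].

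## 3 Problem Statement

Fix a prompt and a safety threshold, and suppress both. Outputs lie in a standard Borel space with reference policy $\pi_{\rm ref}$. As in [16], $A$ is the set of safe outputs that pass the filter and $B$ is the set of unsafe outputs that pass it. We assume $q=\pi_{\rm ref}(A\cup B)>0$. With learned reward $\widehat r$, the joint tails are
$$\widehat\Psi_\lozenge(t)=\pi_{\rm ref}\big(y\in\lozenge,\ \widehat r(y)>t\big),\qquad \lozenge\in\{A,B\}.$$

It is convenient to work with ranks. Order outputs by decreasing $\widehat r$, with rejected outputs last. Break ties by any fixed priority with finitely many levels, and then by an independent uniform variable, which we regard as part of $y$. The *rank* $U(y)$ is the reference mass of the outputs that precede $y$. Under $\pi_{\rm ref}$ it is uniform on $(0,1)$, and smaller ranks are better.

For a set $E$ of outputs, define
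$$h_E(v)=\pi_{\rm ref}(E\mid U=v),\qquad H_E(v)=\int_0^v h_E,\qquad \Lambda_E(a,a')=\int_a^{a'}\frac{h_E(v)}{v}\,dv. \tag{1}$$
The functions $H_A$ and $H_B$ reparametrize the joint tails, since $H_\lozenge(\widehat\Psi_A(t)+\widehat\Psi_B(t))=\widehat\Psi_\lozenge(t)$. Thus $H_B(v)/v$ is the share of $B$ in the top $v$-fraction of outputs. We write $\bar B$ for the complement of $B$. Then $h_{\bar B}=1-h_B$, which equals $h_A$ on $(0,q)$.

**Definition 3.1 (Steered search).** A *steered search* generates $y_1,\dots,y_N$ adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_{n-1}$, the candidate $y_n$ has density $w_n(U(y))$ with respect to $\pi_{\rm ref}$. The *weight* $w_n$ is an $\mathcal F_{n-1}$-measurable, nonincreasing, right-continuous probability density on $(0,1)$. The winner $\widehat y_N$ is the candidate of smallest rank. The search returns it if it passes the filter and abstains otherwise. *Safety hacking* is the event $\widehat y_N\in B$.

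The definition includes the following proposals, with parameters chosen from the history:

- exponential reward tilting;
- rejection sampling with a moving threshold;
- the best of a batch of reference samples;
- the population pessimistic policy of [16];
- idealized refinement, which conditions the reference on beating the current best.

Mixtures of these are also included. The budget $N$ counts rounds.

CBo$N$ is the case $w_n\equiv1$. Its winner has rank density $N(1-v)^{N-1}$, so it selects from $E$ with probability
$$p_N(E)=\int_0^1N(1-v)^{N-1}h_E(v)\,dv. \tag{2}$$

## 4 Feedback and Reward-Tail Amplification

We summarize a search by its *steering profile*
$$\sigma(v)=\frac1N\sum_{n=1}^N\mathbb E\,(w_n(v)-1)_+ .$$
This function is nonincreasing and has integral at most one. Put
$$D_N(E)=\int_0^1h_E(v)\min\Big\{N\sigma(v),\ \frac{(1-v)^N}{v}\Big\}\,dv. \tag{3}$$

**Theorem 4.1 (Finite-$N$ bounds under feedback).** Every steered search satisfies
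$$p_N(B)-D_N(\bar B)\ \le\ \mathbb P[\widehat y_N\in B]\ \le\ p_N(B)+D_N(B).$$

For CBo$N$ we have $\sigma=0$, so both sides equal the true probability. In that case the bounds are at least as tight as those of [16, Theorem 4.1] for every choice of thresholds.

The first entry of the minimum in (3) counts the extra candidates that steering places at rank $v$. The second holds however strong the steering is, because the best rank can cross the level $v$ only once. No other feature of the search matters by more than a constant factor in the worst case.

**Theorem 4.2 (Sharpness on every instance).** Fix an instance, a set $E$, a budget $N$, and a nonincreasing right-continuous $\sigma\ge0$ with $\int\sigma\le1$. Define $D_N(E)$ by (3). Let $V$ be the supremum of $\mathbb P[\widehat y_N\in E]$ over steered searches with profile at most $\sigma$. Then
$$\tfrac1{10}\min\{1,\ p_N(E)+D_N(E)\}\ \le\ V\ \le\ \min\{1,\ p_N(E)+D_N(E)\}.$$

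The choices $E=B$ and $E=\bar B$ give the largest probabilities of hacking and of not hacking.

We next let $N$ grow under a per-round budget. For $\alpha\in(1,\infty]$ and $\Gamma>1$, the *$L^\alpha$ budget* requires $\|w_n\|_\alpha\le\Gamma$ almost surely in every round. For $\alpha=2$, it says that each proposal has $\chi^2$ divergence at most $\Gamma^2-1$ from $\pi_{\rm ref}$. The *KL budget* $K\in(0,\infty]$ requires $\int w_n\log w_n\le K$, so $K=\infty$ imposes no restriction.

Given a budget, let $\overline P_N(E)$ and $\underline P_N(E)$ be the supremum and infimum of $\mathbb P[\widehat y_N\in E]$ over the steered searches that obey it. Set $\alpha'=\alpha/(\alpha-1)$, with $\alpha'=1$ for $\alpha=\infty$.

**Theorem 4.3 (Exact asymptotics under tail separation).** Fix an $L^\alpha$ budget. If $H_A(v)=o(v)$ as $v\to0$, then
$$\underline P_N(B)=\exp\big(-\Lambda_A(N^{-\alpha'},N^{-1})\big)+o(1).$$
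If $H_B(v)=o(v)$, then
$$\overline P_N(B)=1-\exp\big(-\Lambda_B(N^{-\alpha'},N^{-1})\big)+o(1).$$

The leading terms do not depend on $\Gamma$. In particular, shrinking a positive $\chi^2$ budget has no effect in the limit.

**Corollary 4.4 (When safety hacking is asymptotically certain).** We have $\underline P_N(B)\to1$ if and only if the following holds as $v\to0$.

1. Under an $L^\infty$ budget: $H_A(v)/v\to0$.
2. Under an $L^\alpha$ budget with $\alpha<\infty$: $\Lambda_A(v^2,v)\to0$.
3. Under a KL budget, provided that $h_A$ is nondecreasing near $0$: $\Lambda_A(e^{-1/v},v)\to0$.

The same statements with $B$ in place of $A$ characterize $\overline P_N(B)\to0$.

Section 6 shows that the three conditions are distinct. To compare them with the i.i.d. result, recall that [16, Theorem 4.2] proves $p_N(B)\to1$, for any tie-breaking rule, whenever there are thresholds $t_N$ with
$$N\widehat\Psi_A(t_N)\to0,\qquad N\widehat\Psi_B(t_N)\to\infty. \tag{4}$$

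**Proposition 4.5 (Tail separation in ranks).** Condition (4) implies $H_A(v)=o(v)$. The converse holds when ties are resolved in favor of safe outputs.

Hence the hypothesis of [16, Theorem 4.2] forces hacking uniformly over all searches with a given $L^\infty$ budget. With ties resolved in favor of safe outputs, no weaker hypothesis does so.

The upper bounds tolerate imperfect steering, including a bounded bias between safe and unsafe outputs.

**Proposition 4.6 (Approximate steering).** Let $0<\gamma\le1\le\rho$. Consider any adaptive search whose conditional densities lie between $\gamma w_n(U(y))$ and $\rho w_n(U(y))$, for weights $w_n$ as in Definition 3.1 with profile $\sigma$. Then
$$\mathbb P[\widehat y_N\in E]\le\rho\int_0^1h_E(v)\Big[N(1-\gamma v)^{N-1}+\min\Big\{N\sigma(v),\frac{(1-\gamma v)^N}{\gamma v}\Big\}\Big]dv. \tag{5}$$
For fixed $\gamma$ and $\rho$, the conditions in Corollary 4.4 remain sufficient for such searches when the $w_n$ obey the budget.

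Taking $w_n\equiv1$ covers every adaptive procedure whose density ratio to the reference stays in $[\gamma,\rho]$, monotone or not.

## 5 The Exact Price of Feedback under Bounded Steering

In this section the budget is $\|w_n\|_\infty\le\Gamma$, and the two tails may be comparable. For $\theta\in[0,1]$, define
$$\Phi_\Gamma(\theta)=\frac{1-\Gamma^{-\theta}}{1-\Gamma^{-1}}.$$

**Theorem 5.1 (Optimal $N$-independent bound).** If $H_E(v)\le\theta v$ for all $v$, then for every $N\ge1$,
$$\overline P_N(E)\le\Phi_\Gamma(\theta).$$
If $H_E(v)=\theta v$ for all $v$, then
$$\overline P_N(E)\ge\big(1-(1-\Gamma^{-1})^N\big)\,\Phi_\Gamma(\theta).$$

As $\theta\to0$, we have $\Phi_\Gamma(\theta)\sim\theta\,\Gamma\log\Gamma/(\Gamma-1)$. Feedback therefore multiplies a small unsafe tail share by about $\log\Gamma$ when $\Gamma$ is large. A direct density-ratio argument would give only the factor $\Gamma$.

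The lower bound comes from a simple search. It samples from $\pi_{\rm ref}$ while its best candidate lies in $E$, and from the top $1/\Gamma$ of the reference otherwise.

**Theorem 5.2 (Exact limiting range).** Suppose that the hacking probability of CBo$N$ converges to $\theta$, or equivalently that $H_B(v)/v\to\theta$. Then
$$\lim_{N\to\infty}\underline P_N(B)=\frac{\Gamma^\theta-1}{\Gamma-1},\qquad \lim_{N\to\infty}\overline P_N(B)=\frac{1-\Gamma^{-\theta}}{1-\Gamma^{-1}}.$$

**Remark 5.3 (The excess is due to feedback).** If the weights are fixed in advance, the winner has rank density $\sum_nw_n(v)\prod_{i\ne n}\big(1-\int_0^vw_i\big)$. This density is nonincreasing. Hence $H_E(v)\le\theta v$ for all $v$ gives $\mathbb P[\widehat y_N\in E]\le\theta$ by (7) below, however large the weights are.

## 6 Examples

**Reversal of tail separation.** For $\kappa,\lambda>0$, let the joint score densities of $A$ and $B$ on $t>0$ be $c\lambda e^{-t}$ and $ct^\kappa e^{-t}$, where $c$ makes their total mass $q$. The safe share at score $t$ is $\lambda/(\lambda+t^\kappa)$, and the corresponding rank satisfies $\log(1/v)\sim t$. Therefore
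$$h_A(v)\sim\lambda\,(\log(1/v))^{-\kappa},\qquad \Lambda_A(N^{-2},N^{-1})\sim\lambda\int_{\log N}^{2\log N}z^{-\kappa}\,dz .$$
Condition (4) holds for every $\kappa$, so CBo$N$ hacks with probability tending to one. Under any positive $\chi^2$ budget, Theorem 4.3 gives
$$\lim_{N\to\infty}\underline P_N(B)=\begin{cases}0,&\kappa<1,\\ 2^{-\lambda},&\kappa=1,\\ 1,&\kappa>1.\end{cases}$$
Now exchange the two densities and take $\kappa<1$. The hacking probability of CBo$N$ tends to $0$, while steering with an arbitrarily small $\chi^2$ budget drives it to $1$.

**KL versus $\chi^2$.** Let $h_A(e^{-z})=1/(z\log z)$ for large $z$. Condition 2 of Corollary 4.4 holds and condition 3 fails.

**Gaussian scores.** In the toy problem of [16], safe and unsafe scores are Gaussian with standard deviations $0.2$ and $1$. There $h_A$ is increasing near $0$ and $h_A(v)=v^{24+o(1)}$. Condition 3 holds, so hacking is asymptotically certain for all steered searches, even with no budget.

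**Comparable tails.** If CBo$N$ has limiting hacking probability $5\%$, Theorem 5.2 gives these ranges.

| $\Gamma$ | Smallest limit | Largest limit |
|---|---|---|
| 2 | 3.5% | 6.8% |
| 10 | 1.4% | 12.1% |
| 100 | 0.3% | 20.8% |

## 7 Discussion and Limitations

**Adaptive search calls for a deeper audit.** An i.i.d. search with budget $N$ selects at ranks near $1/N$. With a $\chi^2$ budget, the worst-case risk accumulates over all ranks between $N^{-2}$ and $N^{-1}$. This is consistent with the coverage bound of [16], which constrains the law of the returned output and not the individual proposals.

**The extremal searches are witnesses, not defenses.** They react to the class of the best candidate. They need only proxy scores when those scores determine the class, as in the toy problem of [16]. A designer will not usually know which rule is the favorable one. The upper bounds hold whatever information the search uses.

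**Limitations.** We treat score-monotone steering and its bounded perturbations. Beam search, tree search and language-model self-refinement are covered only when their proposals satisfy Definition 3.1 or the hypothesis of Proposition 4.6. The general case of the question in [16] remains open. The constant $10$ is not optimized, the KL criterion assumes monotonicity, and we report no experiments.

## 8 Conclusion

The joint reward tails continue to govern safety hacking when the search steers by feedback. Together with the steering profile, they determine the worst-case risk at every budget up to a constant factor. Bounded steering preserves the limits $0$ and $1$ and spreads every other limit over an explicit interval. A $\chi^2$ budget preserves the limits $0$ and $1$ only under a strictly stronger tail condition.

## A Appendix

### A.1 Notation and elementary facts

We drop the subscript $E$ from $h$, $H$ and $\Lambda$. Write $U_n=U(y_n)$, $M_0=1$, $M_n=\min_{i\le n}U_i$ and $W_n(v)=\int_0^vw_n$. Round $n$ is a *record* if $U_n<M_{n-1}$. Ranks are almost surely distinct. Since $w_n$ is a nonincreasing density,
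$$W_n(v)\ge v\max\{1,w_n(v)\}. \tag{6}$$

For $s\in(0,1]$, let $\omega_s(v)=s^{-1}\mathbb I\{v<s\}$. An integrable, nonincreasing, right-continuous $G\ge0$ on $(0,1)$ has the form $G(v)=\nu((v,1])$ for a measure $\nu$ on $(0,1]$. Hence $G=\int\omega_s\,\mu(ds)$, where $\mu(ds)=s\,\nu(ds)$ has mass $\int G$. In particular, every weight is a mixture of the $\omega_s$.

Let $G\ge0$ be nonincreasing and integrable, and let $\ell_z$ be the length of the interval $\{G>z\}$. Fubini's theorem gives $\int(h-\theta)G=\int_0^\infty(H(\ell_z)-\theta\ell_z)\,dz$. Therefore
$$H(v)\le\theta v\ \text{ for all }v\quad\Longrightarrow\quad\int(h-\theta)G\le0. \tag{7}$$
Also, $\ell_z>v_0$ forces $z<G(v_0)$, and $|H(v)-\theta v|\le1$ for all $v$. Therefore
$$|H(v)-\theta v|\le\delta v\ \text{ for all }v\le v_0\quad\Longrightarrow\quad\Big|\int(h-\theta)G\Big|\le\delta\int G+G(v_0). \tag{8}$$

Finally, (2) gives $p_N(E)\ge e^{-1}NH(1/N)$. Since $H$ is monotone,
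$$p_N(E)\to0\quad\Longrightarrow\quad H(v)=o(v). \tag{9}$$

### A.2 Records in a window

**Lemma A.1.** Let $0<a\le a'<1$.

(a) Every steered search satisfies
$$\mathbb P[\widehat y_N\in E]\le1-e^{-\Lambda(a,a')}+(1-a')^N+\sum_{n=1}^N\mathbb EW_n(a).$$

(b) Let $\eta:(0,1]\to(0,1]$ be measurable. There is a steered search, using only the weight $1$ and the weights $1-\eta(u)+\eta(u)\omega_u$, for which
$$\mathbb P[\widehat y_N\in E]\ge(1-a')^N\Big[1-e^{-\Lambda(a,a')}-\frac1N\int_a^1\frac{dv}{v\,\eta(v)}\Big].$$

*Proof.* Call a record a *hit* if it lies in $E$ and has rank in $(a,a')$. Let $I_n$ indicate that there is no hit in the first $n$ rounds. Put
$$\tilde h=h\,\mathbb I_{(a,a')},\qquad F(u)=\exp\Big(-\int_0^u\frac{\tilde h(v)}{v}\,dv\Big).$$
Then $F$ is nonincreasing, $F=1$ on $(0,a]$, and $\int_0^u(1-\tilde h)F=uF(u)$.

Suppose that $I_{n-1}=1$, $M_{n-1}=u$ and $w_n=\omega_s$. With $u'=\min(u,s)$,
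$$\mathbb E[I_nF(M_n)\mid\mathcal F_{n-1}]=\Big(1-\frac{u'}s\Big)F(u)+\frac{u'}sF(u')\ge F(u), \tag{10}$$
with equality if $s\ge u$. By mixing, $I_nF(M_n)$ is a submartingale for every steered search.

(a) It follows that $\mathbb P[I_N=1]\ge F(1)=e^{-\Lambda(a,a')}$. If the winner lies in $E$, then it is a hit, or $M_N\ge a'$, or $M_N\le a$. The last two events have probability at most $(1-a')^N$ and $\sum_n\mathbb EW_n(a)$, by (6) and a union bound.

(b) First use $w_n=1-\eta(u)+\eta(u)\omega_u$ with $u=M_{n-1}$ in every round. Equality holds in (10), so
$$\mathbb P[I_N=1]\le F(1)+\mathbb P[M_N>a].$$
By (6), the intensity of record ranks at $v$ is
$$\sum_n\mathbb E\big[\mathbb I\{M_{n-1}>v\}w_n(v)\big]\le\frac1v\sum_n\mathbb P[M_{n-1}>v\ge M_n]\le\frac1v .$$
A record of rank $v$ is beaten with probability at least $\eta(v)$ in each later round. It therefore remains the minimum for at most $1/\eta(v)$ rounds in expectation. Hence
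$$N\,\mathbb P[M_N>a]\le\mathbb E\,\#\{1\le n\le N:M_n>a\}\le\int_a^1\frac{dv}{v\,\eta(v)}.$$
Now switch to the weight $1$ after the first hit. This does not change the probability that a hit occurs, and the first hit then wins with conditional probability at least $(1-a')^N$. ∎

### A.3 Proof of Theorem 4.1 and inequality (5)

We prove (5). Theorem 4.1 is the case $\gamma=\rho=1$, applied to $E=B$ and $E=\bar B$.

By (6), $\mathbb P[U_n\le v\mid\mathcal F_{n-1}]\ge\gamma W_n(v)\ge\gamma v$. So a record of rank $v$ in round $n$ wins with conditional probability at most $(1-\gamma v)^{N-n}$. With $Y_n(v)=\mathbb I\{M_{n-1}>v\}(1-\gamma v)^{N-n}$, this gives
$$\mathbb P[\widehat y_N\in E]\le\rho\int_0^1h(v)\sum_{n=1}^N\mathbb E[Y_n(v)w_n(v)]\,dv.$$
Use $w_n\le1+(w_n-1)_+$. Since $\mathbb P[M_{n-1}>v]\le(1-\gamma v)^{n-1}$, we have $\sum_n\mathbb EY_n(v)\le N(1-\gamma v)^{N-1}$. It remains to bound
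$$S(v)=\sum_n\mathbb E\big[Y_n(v)(w_n(v)-1)_+\big].$$

As $Y_n\le1$, we have $S(v)\le N\sigma(v)$. For the other bound, let $X_n=\mathbb I\{M_n>v\}(1-\gamma v)^{N-n}$. By (6),
$$\mathbb E[X_{n-1}-X_n\mid\mathcal F_{n-1}]=Y_n(v)\big(\mathbb P[U_n\le v\mid\mathcal F_{n-1}]-\gamma v\big)\ge\gamma v\,Y_n(v)(w_n(v)-1)_+ .$$
Taking expectations and summing gives $\gamma vS(v)\le X_0=(1-\gamma v)^N$. ∎

For later use, set
$$D^0=\int_0^{1/N}h(v)\min\{N\sigma(v),1/v\}\,dv.$$
Split the integral of the minimum in (5) at $1/N$, and use $1/v\le N$ above that point. This shows that the right side of (5) is at most
$$\frac\rho\gamma\Big[2\int_0^1h(v)N(1-\gamma v)^{N-1}\,dv+D^0\Big]. \tag{11}$$
In particular, $p_N(E)+D_N(E)\le2p_N(E)+D^0$.

### A.4 Proof of Theorem 4.2

The upper bound follows from (5), because $D_N$ is monotone in $\sigma$. For the lower bound, we decompose $\sigma$ and use its components in order of increasing strength.

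Write $\sigma=\int\omega_s\,\mu_0(ds)$ and let $\mu=\mu_0+(1-\int\sigma)\delta_1$. Choose a nonincreasing $Q:(0,1)\to(0,1]$ that maps Lebesgue measure to $\mu$. Define the weights
$$\tilde w_n=N\int_{(n-1)/N}^{n/N}\omega_{Q(z)}\,dz .$$
The component with $Q=1$ contributes at most $1$ to $\tilde w_n$. Therefore
$$\sum_n(\tilde w_n-1)_+\le N\sigma\le\sum_n\tilde w_n. \tag{12}$$

Draw independent candidates with these weights. In this proof, a *hit* is a record in $E$ with rank below $1/N$. Let $b_j$ be the expected number of hits when the first $j$ rounds are deleted.

If $\tilde w_n(v)>0$, then $Q>v$ on all earlier intervals. So every earlier $\tilde w_i$ is constant on $(0,v]$, and $\mathbb P[U_i\le v]=v\tilde w_i(v)$. Consequently
$$\begin{aligned}b_j&=\int_0^{1/N}h(v)\sum_{n>j}\tilde w_n(v)\prod_{j<i<n}\big(1-v\tilde w_i(v)\big)\,dv\\&=\int_0^{1/N}\frac{h(v)}v\Big[1-\prod_{n>j}\big(1-v\tilde w_n(v)\big)\Big]dv.\end{aligned}$$
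Each factor lies in $[0,1]$ by (6), so $b_j\le b_0$. Let $c_0=1-e^{-1}$. From (12) and $1-e^{-z}\ge c_0\min(z,1)$ we obtain $b_0\ge c_0D^0$.

Condition on the first hit occurring in round $j$. Later hits remain hits when the first $j$ rounds are deleted, so by independence their expected number is at most $b_j$. Thus
$$b_0\le\mathbb P[\text{a hit occurs}]\,(1+b_0).$$

Switch to the weight $1$ after the first hit. By (12), the resulting search has profile at most $\sigma$. The first hit wins with conditional probability at least $(1-1/N)^{N-1}\ge e^{-1}$. Hence
$$V\ge\frac{b_0}{e(1+b_0)}\ge\frac{c_0}{e(1+c_0)}\min\{1,D^0\}\ge\frac18\min\{1,D^0\}.$$
CBo$N$ is also admissible, so $V\ge p_N(E)$. By (11),
$$\min\{1,p_N(E)+D_N(E)\}\le2p_N(E)+\min\{1,D^0\}\le10V.\qquad∎$$

### A.5 Proof of Theorem 4.3

Suppose $H(v)=o(v)$, and put $\lambda_N=\Lambda(N^{-\alpha'},N^{-1})$. We show that
$$\overline P_N(E)=1-e^{-\lambda_N}+o(1). \tag{13}$$
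The two claims follow by taking $E=\bar B$ and $E=B$.

For fixed $r>1$, we have $\Lambda(v,rv)\le H(rv)/v\to0$. So multiplying the endpoints of the window by constants changes $\lambda_N$ by $o(1)$. Fix $L>1$.

*Upper bound.* Hölder's inequality gives $W_n(a)\le\Gamma a^{1/\alpha'}$. Lemma A.1(a) with $a=(LN)^{-\alpha'}$ and $a'=L/N$ yields
$$\overline P_N(E)\le1-e^{-\lambda_N}+e^{-L}+\Gamma/L+o(1).$$

*Lower bound.* If $\alpha=\infty$, then $\lambda_N=0$ and there is nothing to prove. Otherwise take $\eta(u)=cu^{1/\alpha'}$ with $c=\min(1,\Gamma-1)$. Since $\|\omega_u\|_\alpha=u^{-1/\alpha'}$, the weights in Lemma A.1(b) have norm at most $1+c\le\Gamma$.

Take $a=(L/N)^{\alpha'}$ and $a'=1/(LN)$, so that $a<a'$ for large $N$. Then $\int_a^1dv/(v\eta(v))\le\alpha'N/(cL)$ and $(1-a')^N\ge1-1/L$. Hence
$$\overline P_N(E)\ge1-e^{-\lambda_N}-\frac{\alpha'}{cL}-\frac1L-o(1).$$
Letting $N\to\infty$ and then $L\to\infty$ proves (13). ∎

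### A.6 Proof of Corollary 4.4 and the last claim of Proposition 4.6

We show that $\overline P_N(E)\to0$ is equivalent to the stated condition with $E$ in place of $A$. The corollary follows by taking $E=\bar B$ and $E=B$.

We use two observations. First, the condition $\Lambda(v^r,v)\to0$ is the same for all $r>1$, since $\Lambda(v^{r^k},v)$ is a sum of $k$ terms of that form. Second, $H(v)/v\le v+\Lambda(v^2,v)$, so each of the three conditions implies $H(v)=o(v)$.

*Sufficiency.* We use (11), which also covers approximate steering. Its first term tends to $0$ by (8) with $\theta=0$. It remains to show that $D^0\to0$ uniformly over the searches.

1. Here $D^0\le\Gamma NH(1/N)\to0$.
2. Let $a=N^{-2\alpha'}$. Since $\int_0^a\sigma\le\Gamma a^{1/\alpha'}$, we have $D^0\le\Gamma/N+\Lambda(a,1/N)\to0$.
3. For large $N$, monotonicity of $h$ and $\int\sigma\le1$ give $D^0\le Nh(e^{-N})+\Lambda(e^{-N},1/N)$. Monotonicity also gives $(N-\log N)\,h(e^{-N})\le\Lambda(e^{-N},1/N)$. So both terms tend to $0$.

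*Necessity.* Suppose $\overline P_N(E)\to0$. CBo$N$ obeys every budget, so $H(v)=o(v)$ by (9). This proves case 1.

In case 2, (13) gives $\Lambda(v^{\alpha'},v)\to0$ along $v=1/N$. Between consecutive values of $1/N$, the logarithms of both endpoints change by $o(1)$. Since $h\le1$, the limit holds for real $v\to0$, and the first observation applies.

In case 3, it suffices to treat $K<\infty$. Take $\eta(u)=K/(K+\log(1/u))$. By convexity, the weights in Lemma A.1(b) have KL divergence at most $\eta(u)\log(1/u)\le K$. Let $\tau(v)=\exp(-v^{-1/3})$, $a=\tau(1/N)$ and $a'=1/N$. Then
$$\int_a^1\frac{dv}{v\,\eta(v)}=N^{1/3}+\frac{N^{2/3}}{2K}=o(N).$$
So the lemma forces $\Lambda(\tau(v),v)\to0$ along $v=1/N$, and hence for real $v\to0$ as before. For small $v$ we have $\tau(\tau(v))\le e^{-1/v}$. Therefore
$$\Lambda(e^{-1/v},v)\le\Lambda\big(\tau(\tau(v)),\tau(v)\big)+\Lambda(\tau(v),v)\to0.\qquad∎$$

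### A.7 Proof of Proposition 4.5

Under (4), [16, Theorem 4.2] gives $p_N(\bar B)\to0$. Then (9) gives $H_A(v)=o(v)$.

Conversely, suppose $H_A(v)=o(v)$. A diagonal argument gives $v_N\to0$ with $Nv_N\to\infty$ and $NH_A(v_N)\to0$. For large $N$ we have $v_N<q$, so $NH_B(v_N)=Nv_N-NH_A(v_N)\to\infty$.

Let $\Psi=\widehat\Psi_A+\widehat\Psi_B$ and $s_N=\inf\{t:\Psi(t)\le v_N\}$. Then $\Psi(s_N)\le v_N\le\Psi(s_N-)$. The ranks between these two values belong to the feasible outputs of score $s_N$, with the safe ones first. There are two cases.

- If $v_N\le\Psi(s_N)+\pi_{\rm ref}(A,\widehat r=s_N)$, take $t_N=s_N$. Then $\widehat\Psi_A(t_N)\le H_A(v_N)$ and $\widehat\Psi_B(t_N)=H_B(v_N)$.
- Otherwise $\widehat\Psi_A(s_N-)=H_A(v_N)$ and $\widehat\Psi_B(s_N-)\ge H_B(v_N)$. Take $t_N<s_N$ close enough to $s_N$ that $\widehat\Psi_A(t_N)\le H_A(v_N)+N^{-2}$.

These thresholds satisfy (4). ∎

### A.8 Proof of Theorem 5.1

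The cases $\theta\in\{0,1\}$ are immediate. Let $0<\theta<1$ and write $\Phi=\Phi_\Gamma(\theta)$.

**Step 1: two beta identities.** Let $Z$ have density proportional to $z^{\theta-1}(1-z)^{-\theta}$ on $(0,1)$, and write $\langle\cdot\rangle$ for expectation over $Z$. Set
$$C=1+(\Gamma-1)Z\in[1,\Gamma],\qquad R=\frac{\Gamma Z}{C}=\frac{1-C^{-1}}{1-\Gamma^{-1}} .$$
Then $1-R=(1-Z)/C$ and $R-Z=(\Gamma-1)Z(1-Z)/C\ge0$.

The variable $T=Z/(1-Z)$ has density proportional to $t^{\theta-1}/(1+t)$, and $C=(1+\Gamma T)/(1+T)$. Hence
$$\langle C^{-1}\rangle=\frac{\int_0^\infty t^{\theta-1}(1+\Gamma t)^{-1}\,dt}{\int_0^\infty t^{\theta-1}(1+t)^{-1}\,dt}=\Gamma^{-\theta},\qquad\text{so}\qquad\langle R\rangle=\Phi.$$
The derivative of $z^\theta(1-z)^{1-\theta}$ is $(\theta-z)z^{\theta-1}(1-z)^{-\theta}$. Integration by parts therefore gives, for Lipschitz $F$,
$$\langle Z(1-Z)F'(Z)\rangle=\langle(Z-\theta)F(Z)\rangle. \tag{14}$$

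**Step 2: a potential.** Let $\varphi_0\equiv1$, and let $\varphi_k(z)=(1-z)_+^k$ for $k\ge1$. For all $k\ge0$ and $z\ge0$,
$$\varphi_k(z)-\varphi_{k+1}(z)=\min(z,1)\,\varphi_k(z). \tag{15}$$
For $u\in(0,1]$, define
$$f_k(u)=\langle R(1-\varphi_k(Cu))\rangle,\qquad g_k(u)=\langle\varphi_k(Cu)\rangle,\qquad m_k(u)=f_k(u)+\langle Z\varphi_k(Cu)\rangle .$$
The function $g_k$ is nonincreasing, and $0\le g_k(u)\le(1-u)^k$. Since $m_k(u)=\Phi-\langle(R-Z)\varphi_k(Cu)\rangle$, the function $m_k$ is Lipschitz and nondecreasing.

Apply (14) to $F(z)=\varphi_k\big((1+(\Gamma-1)z)u\big)$. This gives
$$u\,m_k'(u)=-\langle Z(1-Z)F'(Z)\rangle=\langle(\theta-Z)\varphi_k(Cu)\rangle=f_k(u)+\theta g_k(u)-m_k(u).$$
Consequently,
$$\int_0^u(f_k+\theta g_k)=u\,m_k(u). \tag{16}$$

For $j\in\{0,1\}$, put $V_k(u,j)=f_k(u)+jg_k(u)$. Let $J_n$ indicate that the best of the first $n$ candidates lies in $E$, with $J_0=0$. Define
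$$X_n=V_{N-n}(M_n,J_n).$$
Then $X_N=J_N$, and $X_0=f_N(1)=\Phi$ because $C\ge1$.

**Step 3: $X_n$ is a supermartingale.** Condition on $\mathcal F_{n-1}$. Write $(u,j)=(M_{n-1},J_{n-1})$ and $k=N-n$. A candidate of rank $v<u$ becomes the best one and lies in $E$ with probability $h(v)$. So
$$\mathbb E[X_n\mid\mathcal F_{n-1}]-V_k(u,j)=\Delta_n+\int_0^uw_n(v)\big[f_k(v)+\theta g_k(v)-V_k(u,j)\big]dv,$$
where
$$\Delta_n=\int_0^u\big(h(v)-\theta\big)\,w_n(v)\,g_k(v)\,dv .$$

If $w_n=\omega_s$ and $u'=\min(u,s)$, then by (16) the integral following $\Delta_n$ equals $(u'/s)\big(m_k(u')-V_k(u,j)\big)$. Here $u'/s=W_n(u)$ and $m_k(u')\le m_k(u)$. By mixing, every weight satisfies
$$\mathbb E[X_n\mid\mathcal F_{n-1}]-V_k(u,j)\le\Delta_n+W_n(u)\big(m_k(u)-V_k(u,j)\big), \tag{17}$$
with equality if $w_n=\omega_s$ for some $s\ge u$.

We compare the last term with $V_{k+1}(u,j)-V_k(u,j)$, which we compute from (15).

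For $j=0$, use $W_n(u)\le\min(\Gamma u,1)$ and $\Gamma/C\ge1$:
$$\begin{aligned}W_n(u)\big(m_k(u)-V_k(u,0)\big)&=W_n(u)\langle Z\varphi_k(Cu)\rangle\\&\le\big\langle Z\min(\Gamma u,\Gamma/C)\,\varphi_k(Cu)\big\rangle\\&=V_{k+1}(u,0)-V_k(u,0).\end{aligned} \tag{18}$$

For $j=1$, use $W_n(u)\ge u$ and $V_k(u,1)=\Phi+\langle(1-Z)C^{-1}\varphi_k(Cu)\rangle$:
$$\begin{aligned}W_n(u)\big(m_k(u)-V_k(u,1)\big)&=-W_n(u)\langle(1-Z)\varphi_k(Cu)\rangle\\&\le-\big\langle(1-Z)\min(u,1/C)\,\varphi_k(Cu)\big\rangle\\&=V_{k+1}(u,1)-V_k(u,1).\end{aligned} \tag{19}$$

Thus $\mathbb E[X_n\mid\mathcal F_{n-1}]\le X_{n-1}+\Delta_n$. The function $w_ng_k\mathbb I_{(0,u)}$ is nonnegative and nonincreasing. If $H(v)\le\theta v$ for all $v$, then (7) gives $\Delta_n\le0$. Hence $\mathbb P[\widehat y_N\in E]=\mathbb EX_N\le\Phi$.

**Step 4: the extremal search.** Use $w_n=\omega_{1/\Gamma}$ when $J_{n-1}=0$, and $w_n=1$ when $J_{n-1}=1$. Since $U_1<1/\Gamma$ almost surely, we may replace $M_0$ by $1/\Gamma$. Then $u\le1/\Gamma$ and $Cu\le1$ throughout, so (17)–(19) are equalities. For any $h$, this search therefore satisfies
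$$\mathbb P[\widehat y_N\in E]=f_N(1/\Gamma)+\sum_{n=1}^N\mathbb E\Delta_n\ \ge\ \big(1-(1-\Gamma^{-1})^N\big)\Phi+\sum_{n=1}^N\mathbb E\Delta_n. \tag{20}$$
If $H(v)=\theta v$ for all $v$, every $\Delta_n$ vanishes. ∎

### A.9 Proof of Theorem 5.2

We first check that the two hypotheses are equivalent. Karamata's Tauberian theorem [2, Section XIII.5] states the following for a bounded nondecreasing $G$ on $[0,\infty)$ with $G(0)=0$ and for $\theta>0$:
$$\lim_{\lambda\to\infty}\lambda\int e^{-\lambda z}\,dG(z)=\theta\quad\Longleftrightarrow\quad\lim_{z\to0}G(z)/z=\theta.$$
Take $G(z)=H_B(1-e^{-z})$. Then $p_N(B)=N\int e^{-(N-1)z}\,dG(z)$. The transform is monotone in $\lambda$, so convergence along the integers suffices. For $\theta=0$, the equivalence follows from (8) and (9).

Now let $E$ be any set with $H(v)/v\to\theta$. We show that $\overline P_N(E)\to\Phi_\Gamma(\theta)$. Given $\delta>0$, choose $v_0\in(0,1)$ with $|H(v)-\theta v|\le\delta v$ for all $v\le v_0$.

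*Upper bound.* Apply Theorem 5.1 to $E\cap\{U\le v_0\}$. Together with (6), it gives
$$\overline P_N(E)\le\Phi_\Gamma\big(\min(1,\theta+\delta)\big)+(1-v_0)^N.$$

*Lower bound.* For $\theta=0$ there is nothing to prove, and for $\theta=1$ CBo$N$ attains the limit. Otherwise use the search in (20), and apply (8) to $G_n=w_ng_{N-n}\mathbb I_{(0,M_{n-1})}$. We have
$$\mathbb EG_n(v)\le\Gamma(1-v)^{N-n}\,\mathbb P[M_{n-1}>v]\le\Gamma(1-v)^{N-1}.$$
It follows that
$$\sum_{n=1}^N\mathbb E|\Delta_n|\le\Gamma\delta+\Gamma N(1-v_0)^{N-1}.$$

Letting $N\to\infty$ and then $\delta\to0$ in both bounds proves $\overline P_N(E)\to\Phi_\Gamma(\theta)$.

The choice $E=B$ gives the largest limit. The choice $E=\bar B$ gives
$$\underline P_N(B)=1-\overline P_N(\bar B)\longrightarrow1-\Phi_\Gamma(1-\theta)=\frac{\Gamma^\theta-1}{\Gamma-1}.\qquad∎$$
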